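# Bounding the CALCS Approximation Error with a Single Traceback

Claude

*Autonomous unpublished manuscript*

## Abstract

CALCS (Yavuz et al., 2018) is a continuous surrogate for the length of a longest common subsequence (LCS), used to train text generation models. Its main guarantee bounds the approximation error by the decoder's uncertainty, summed along a dynamic programming path. The published proof propagates the error from cell to cell through a case analysis. In this paper, we give a shorter proof that needs no recursion for the error: we bound each update by the elementary inequalities for a union of two events, and then count matches. The proof also identifies the path, which is the traceback of the *soft* table. With the traceback of the exact LCS table, as the original wording suggests, the bound is false even up to a constant factor.

## 1 Introduction

Text generation models are usually trained one token at a time, but are judged by sequence-level metrics such as ROUGE-L, a normalized LCS length (Lin and Och, 2004). These metrics are discrete and provide no useful gradient. Yavuz et al. (2018) address this by replacing each token comparison in the LCS recursion with a probability supplied by the decoder. Their main theoretical result, Corollary 1, says that the resulting measure differs from the LCS length by at most

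$$\sum_{w=1}^{q}\bigl(1-\max(p_{j_w})\bigr).$$

Here $p_t$ is the output distribution at step $t$, and the sum runs over the cells $(i_w,j_w)$ of a dynamic programming path.

Their proof has three stages. An induction establishes four monotonicity inequalities for the soft table. Next, the error is expanded and estimated separately at matches and at mismatches. Finally, these estimates are chained together. However, the estimate at a mismatch involves two neighboring cells, and the proof does not say which one belongs to the path.

In this paper, we run the usual LCS traceback on the soft table. Along this path the soft score drops by at most one at a match, and by at most the decoder's uncertainty at a mismatch. The matches form a common subsequence, which gives the upper bound. Reading the table along a longest common subsequence gives the lower bound.

We obtain the same bound, with the same constant, for all sequences and all output distributions. Specifying the path is a necessary correction, since the statement fails for the traceback of the exact table. We give a counterexample, prove a valid bound for that path, and check that the estimates reached by the original argument also follow from ours.

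## 2 Approximating the Longest Common Subsequence with CALCS

Let $\mathbf y=(y_1,\dots,y_m)$ be a reference sequence over a finite vocabulary $V$. Let $p_1,\dots,p_k$ be probability distributions on $V$, and write $p_t^{(v)}$ for the probability of token $v$ at step $t$. Greedy decoding produces $\mathbf z=(z_1,\dots,z_k)$, where $z_t$ is any most probable token under $p_t$. We set

$$\varepsilon_t=1-\max(p_t)\quad(1\le t\le k),\qquad \varepsilon_0=0 .$$

### 2.1 CALCS and Its Paths

In this section, we recall the two tables and define the paths that appear in the bound.

A cell $(h,t)$ with $h,t\ge1$ is a *match* if $y_h=z_t$ and a *mismatch* otherwise. Cells with $h=0$ or $t=0$ form the *boundary*. Because decoding is greedy,

$$p_t^{(y_h)}=1-\varepsilon_t\ \text{ at a match},\qquad p_t^{(y_h)}\le\varepsilon_t\ \text{ at a mismatch}. \tag{1}$$

The *exact table* $r$ records the LCS length $r_{h,t}$ of $(y_1,\dots,y_h)$ and $(z_1,\dots,z_t)$.

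**Definition 1** (Yavuz et al., 2018). *The soft table $s$ is zero on the boundary. At every other cell,*

$$s_{h,t}=p\,(D+1)+(1-p)\,M, \tag{2}$$

*where*

$$p=p_t^{(y_h)},\qquad D=s_{h-1,t-1},\qquad M=\max(s_{h-1,t},\,s_{h,t-1}).$$

*The CALCS measure is $s_{m,k}$, and the approximation error is $\delta_{h,t}=s_{h,t}-r_{h,t}$.*

A *path to $(i,j)$* is a sequence $P$ of cells $(0,0),(i_1,j_1),\dots,(i_q,j_q)=(i,j)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. It meets each of the columns $1,\dots,j$, so its total uncertainty satisfies

$$E(P):=\sum_{w=1}^{q}\varepsilon_{j_w}\ \ge\ \sum_{t=1}^{j}\varepsilon_t . \tag{3}$$

**Definition 2.** *A traceback of a table from $(i,j)$ is a path constructed backwards as follows. From a match $(h,t)$, move to $(h-1,t-1)$. From a mismatch, move to whichever of $(h-1,t)$ and $(h,t-1)$ has the larger entry, breaking ties arbitrarily. On reaching the boundary, follow it to $(0,0)$.*

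### 2.2 On the Accuracy of the Approximation

In this section, we first prove the error bound and then derive two ways of controlling the error.

#### 2.2.1 Bounding the Error

For $p,x\in[0,1]$, the number $p+x-px$ is the probability of the union of two independent events with probabilities $p$ and $x$. Hence

$$\max(x,p)\ \le\ p+x-px\ \le\ \min(1,\,x+p). \tag{4}$$

Once we subtract $D$, every CALCS update has this form.

**Lemma 1.** *[One update] At every cell off the boundary,*

$$\max(M,\,D+p)\ \le\ s_{h,t}\ \le\ \min(D+1,\,M+p).$$

*Proof.* Put $x=M-D$. Eq. 2 reads $s_{h,t}=D+(p+x-px)$, so by Eq. 4 it suffices to show that $D\le M\le D+1$.

We use induction on $h+t$. If $h=1$, then $s_{h-1,t}=0=D$. Otherwise,

$$D\ \le\ s_{h-1,t}\ \le\ s_{h-2,t-1}+1\ \le\ D+1 .$$

The first two inequalities come from the lemma at $(h-1,t)$. The third comes from the lemma at $(h-1,t-1)$, or is an equality if $t=1$. Exchanging rows and columns gives the same bounds for $s_{h,t-1}$, and hence for $M$. □

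The main result now follows by counting.

**Theorem 1.** *[Approximation error] For every cell $(i,j)$ and every traceback $P$ of $s$ from $(i,j)$,*

$$-\sum_{t=1}^{j}\varepsilon_t\ \le\ \delta_{i,j}\ \le\sum_{\text{mismatches }(h,t)\in P}p_t^{(y_h)} . \tag{5}$$

*In particular,*

$$|\delta_{i,j}|\ \le\ E(P)=\sum_{w=1}^{q}\varepsilon_{j_w}. \tag{6}$$

*Proof.* UPPER BOUND. Walk back along $P$. By Lemma 1, the entry of $s$ drops by at most $1$ on leaving a match and by at most $p_t^{(y_h)}$ on leaving a mismatch $(h,t)$. It is zero once the boundary is reached. Every match is left diagonally, so the matches on $P$ form a common subsequence, and there are at most $r_{i,j}$ of them. Adding up the drops gives the upper bound.

LOWER BOUND. Take the $r_{i,j}$ matches of a longest common subsequence. Join them by a path to $(i,j)$ that enters each of them diagonally and otherwise moves horizontally or vertically. By Lemma 1 and Eq. 1, $s$ never decreases along this path, and it gains at least $1-\varepsilon_t$ on entering a chosen match in column $t$. These columns are distinct, so $s_{i,j}\ge r_{i,j}-\sum_{t=1}^{j}\varepsilon_t$.

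By Eqs. 1 and 3, both sums in Eq. 5 are at most $E(P)$, which gives Eq. 6. □

This completes the proof of the main result. The rest of the paper concerns its consequences and its relation to the original statement.

#### 2.2.2 Controlling the Error

Eq. 5 also yields a bound that holds for every path.

**Corollary 1.** *Suppose that no token occurs more than $\mu\ge1$ times in $\mathbf y$. Then every path $R$ to $(i,j)$, including every traceback of $r$, satisfies*

$$-E(R)\ \le\ \delta_{i,j}\ \le\ \mu\sum_{t=1}^{j}\varepsilon_t\ \le\ \mu\,E(R).$$

*Proof.* The mismatches in column $t$ contribute at most $\mu\sum_{v\ne z_t}p_t^{(v)}=\mu\varepsilon_t$ to the right side of Eq. 5. Now apply Eq. 3. □

The factor $\mu$ cannot be lowered. Let $\mathbf y$ consist of $\mu$ copies of $a$, let $k=1$, and give $a$ and $b$ probabilities $\eta<1/2$ and $1-\eta$. Then $\varepsilon_1=\eta$ and $\delta_{\mu,1}=1-(1-\eta)^\mu$, so $\delta_{\mu,1}/\varepsilon_1\to\mu$ as $\eta\to0$.

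Yavuz et al. (2018) control the error by dividing the logits by a temperature $\alpha$ before the softmax. Suppose that at each step the largest logit exceeds all others by at least $\gamma>0$. Then $\varepsilon_t\le(|V|-1)e^{-\gamma/\alpha}$. A path to $(i,j)$ has at most $i+j$ steps, so Theorem 1 gives

$$|\delta_{i,j}|\le(i+j)(|V|-1)\,e^{-\gamma/\alpha}.$$

Thus the error vanishes as $\alpha\to0$, as they conclude, provided that each largest logit is unique.

### 2.3 On the Choice of Path

In this section, we explain why Theorem 1 names its path, and check that the shorter proof loses nothing.

Lemma 2 and Corollary 1 of Yavuz et al. (2018) refer to the path of the LCS dynamic program, which is most naturally read as a traceback of $r$. By our Corollary 1, the lower half of their path bound always holds under this reading, and the whole bound holds when $\mathbf y$ has no repeated token. In general, the upper half fails.

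**Proposition 1.** *For every $C>0$, there is an instance with strictly positive distributions in which $r$ has a unique traceback $R$ from $(m,k)$, and $\delta_{m,k}>C\,E(R)$.*

*Proof.* See Appendix A. □

The calculations in the original proof (Eqs. 9–13 there) do establish the one-step estimate

$$|\delta_{h,t}|\le\varepsilon_t+\begin{cases}|\delta_{h-1,t-1}|&\text{at a match},\\ \max\bigl(|\delta_{h-1,t}|,|\delta_{h,t-1}|\bigr)&\text{at a mismatch}.\end{cases} \tag{7}$$

Iterating Eq. 7 leads to the neighbor with the larger *absolute error*, which need not have the larger LCS length. The original argument therefore proves Eq. 6 for a path selected using the errors themselves. Theorem 1 proves it for a path read directly from the soft table. The strict sign printed in their Lemma 2 must also be weakened as in Eq. 7, since both sides vanish for deterministic distributions.

Although we did not need Eq. 7, it follows from Lemma 1 as well. At a match, $r_{h,t}=r_{h-1,t-1}+1$, and $s_{h,t}$ is within $\varepsilon_t$ of $D+1$. At a mismatch, $r_{h,t}=\max(r_{h-1,t},r_{h,t-1})$, so $M-r_{h,t}$ lies between $\delta_{h-1,t}$ and $\delta_{h,t-1}$, and $s_{h,t}$ is within $\varepsilon_t$ of $M$.

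## 3 Related Work

**The CALCS Bound.** The measure and the form of the bound are due to Yavuz et al. (2018), and we know of no other proof or earlier correction. The fact that adjacent entries of $s$ increase by an amount in $[0,1]$ is their Lemma 1. We prove it again within our Lemma 1, where Eq. 4 both closes the induction and supplies every estimate needed afterwards. This removes the central stage of their proof: the two expansions of the error, the triangle inequalities, and the estimate for a difference of maxima. Our proof of Theorem 1 does not use the recursion for $r$ at all.

**Dynamic Programming.** Our tools are classical. Wagner and Fischer (1974) recover alignments by traceback, and Masek and Paterson (1980) describe edit distance tables through the bounded differences between adjacent entries. Eq. 4 is an instance of the Boole–Fréchet inequalities (Fréchet, 1935). Comparing an exact and an approximate value function through the greedy choices of each is standard in approximate dynamic programming; see, for example, Singh and Yee (1994).

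**Continuous Relaxations.** Mensch and Blondel (2018) smooth the maximum in a general dynamic program and bound the resulting change in its value. CALCS instead keeps the maximum and averages the two branches of the recursion. More recently, Zouhar et al. (2026) relax ChrF, BLEU and $n$-gram ROUGE through expected counts, and compare the results with expected discrete scores. Their bounds concern $n$-gram overlap rather than subsequences.

## 4 Conclusion and Future Work

We proved the CALCS error bound from one inequality for a single update and a count of matches. The bound holds along every traceback of the soft table. It can fail along the traceback of the exact table, where a factor for repeated reference tokens restores it. The counterexample shows that CALCS can reward a low-probability token many times over when the reference repeats it. Whether this affects training on natural text remains an empirical question.

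## A Proof of Proposition 1

*Proof.* Fix $0<\eta<\min\bigl(\tfrac12,\tfrac1{2C}\bigr)$, and take

$$\mathbf y=(d,\underbrace{a,\dots,a}_{n},c),\qquad \mathbf z=(d,c,b,b).$$

Let $p_1$ and $p_2$ be concentrated on $d$ and $c$, respectively. Let $p_3$ and $p_4$ each give probability $1-\eta$ to $b$ and $\eta$ to $a$.

**Exact table.** Off the boundary, $r_{h,t}=1$, except that $r_{n+2,t}=2$ for $t\ge2$. The traceback $R$ therefore meets no ties, and visits

$$(n+2,4),\ (n+2,3),\ (n+2,2),\ (n+1,1),\ (n,1),\ \dots,\ (1,1),\ (0,0).$$

Hence $E(R)=2\eta$ for every $n$. Its only boundary cell is the origin, so this value does not depend on our conventions for the boundary.

**Soft table.** The entry $s_{h,t}$ is the same for all $n\ge h-1$; call this value $\sigma_{h,t}$. By Lemma 1, $\sigma_{h,t}$ is nondecreasing in $h$ and at most $t$. It therefore has a finite limit $L_t$ as $h\to\infty$, and $L_2\ge s_{1,1}=1$. For $t\in\{3,4\}$ and $h\ge2$, Eq. 2 gives

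$$\sigma_{h,t}\ \ge\ \eta\,(\sigma_{h-1,t-1}+1)+(1-\eta)\,\sigma_{h-1,t}.$$

Passing to the limit yields $L_t\ge L_{t-1}+1$, so $L_4\ge3$. Since $s_{n+2,4}\ge\sigma_{n+1,4}$ and $r_{n+2,4}=2$,

$$\liminf_{n\to\infty}\delta_{n+2,4}\ \ge\ 1\ >\ 2C\eta\ =\ C\,E(R).$$

Fix $n$ large enough that $\delta_{n+2,4}>C\,E(R)$.

**Positive distributions.** Mix each $p_t$ with a sufficiently small amount of the uniform distribution. This leaves $\mathbf z$, $r$ and $R$ unchanged. Both $s$ and $E(R)$ depend continuously on the distributions, so the strict inequality persists. □
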